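# A short stability proof for the continuous analogue of PDE-constrained descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter estimation problems with a partial differential equation (PDE) as constraint can be solved by simulating a flow that couples a descent direction with a retraction to the constraint. The main theorem of Boiger, Fiedler, Hasenauer and Kaltenbacher states that, under monotonicity and Lipschitz assumptions, a local minimizer is exponentially stable for this flow if the retraction factor is large. We obtain their decay estimate by adding two linear differential inequalities. It holds under the original assumptions, for trajectories in the neighbourhood where these apply, and with an improved threshold. The theorem also asserts global existence, which the original proof does not address and which can fail for a discontinuous descent direction. If the descent direction and the sensitivities are continuous and the PDE operator has a locally bounded derivative, we prove global existence near the minimizer and local exponential stability in the norm of the state space, for every positive retraction factor.

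## 1. Introduction

Fitting a PDE model to steady-state measurements leads to an optimization problem with an elliptic constraint. Continuous analogues replace the iterations of an optimizer by a differential equation, which can be passed to an adaptive solver. Such a method is justified once the minimizers are known to attract nearby trajectories.

For constraints given by ordinary differential equations (ODEs), Fiedler, Theis and Hasenauer [2] introduced a flow of this kind and deduced its stability from a singular perturbation theorem. Boiger et al. [1, Theorem 5.1] treated PDE constraints. Their Lyapunov function is a sum of squares whose derivative contains a mixed term. Controlling this term leads to a quadratic inequality for the decay rate, a condition on its roots and a distinction of three cases. Later, Picallo, Bolognani and Dörfler [3] showed in finite dimensions that the sensitivity term turns such a system into a cascade, so that no separation of time scales is needed. They argue by linearization, or by a residual estimate and a converse Lyapunov theorem. Both arguments require differentiable vector fields, whereas the descent direction in [1] need not be differentiable.

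In this manuscript, we keep the error variable and the two elementary energy estimates of [1], which we rederive, but we add the norms of the errors instead of their squares. The mixed term then never arises. The resulting single inequality gives the decay rate, and it also continues local solutions to all times. Weighted sums of norms are a classical tool for interconnected systems [4], and related estimates are used in contraction theory [5]. The cascade viewpoint is that of [3].

Sections 2 and 3 describe the problem and the flow. Section 4 contains the theorem and its proof; the proof of part (a) replaces the entire argument of [1]. Section 5 supplies local existence, which is taken as given in [1]. Section 6 explains why existence needs a regularity assumption.

## 2. Mathematical model and parameter estimation problem

Let $V\subseteq H\subseteq V^*$ be a Gelfand triple, with $V$ a separable Banach space. We scale the norm of $V$ so that $\|v\|_H\le\|v\|_V$, and write $|\cdot|$ for the Euclidean norm. Every $w\in W(0,t):=L^2(0,t;V)\cap H^1(0,t;V^*)$ is continuous in $H$, and $\|w\|_H^2$ is absolutely continuous with derivative $2\langle w',w\rangle$ [6, Proposition 23.23].

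Given an operator $C:\mathbb R^n\times V\to V^*$ and an objective function $J$, we consider

$$\min_{\theta,u}J(\theta,u)\quad\text{s.t.}\quad C(\theta,u)=0. \tag{1}$$

We omit the index $0$ that marks stationary quantities in [1]. Let $(\theta^*,u^*)$ be a local minimizer. After a translation, $\theta^*=0$. Let $U=U_\theta\times U_u$ be a product of open balls around $0\in\mathbb R^n$ and $u^*\in V$.

## 3. Continuous analogue of descent methods

The method of [1] presupposes a solution map $\varphi$ of the constraint, with $\varphi(0)=u^*$, and sensitivities $S(\theta,u)\in\mathcal L(\mathbb R^n,V)$:

$$C(\theta,\varphi(\theta))=0,\qquad \partial_uC(\theta,u)\,S(\theta,u)+\partial_\theta C(\theta,u)=0. \tag{2}$$

As there, the first identity may be differentiated. We understand $\varphi$ to be $C^1$ and take $U_\theta$ so small that $\varphi(U_\theta)\subseteq U_u$. Since $\partial_uC$ is injective by Assumption 4.3 below, $\varphi'(\theta)=S(\theta,\varphi(\theta))$.

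For a descent direction $g$ and a retraction factor $\lambda>0$, the continuous analogue is

$$\theta'=g(\theta,u),\qquad u'=S(\theta,u)\,g(\theta,u)+\lambda C(\theta,u), \tag{3}$$

with derivatives taken in an artificial time $r$. In terms of the error $w=u-\varphi(\theta)$, it reads

$$\theta'=G(\theta,w),\qquad w'=\lambda D(\theta,w)+f(\theta,w), \tag{4}$$

where, with $u=\varphi(\theta)+w$,

$$G=g(\theta,u),\qquad D=C(\theta,u),\qquad f=\big[S(\theta,u)-S(\theta,\varphi(\theta))\big]\,G .$$

A *weak solution in $U$* on $[0,T)$ consists of a locally absolutely continuous $\theta$ with values in $U_\theta$ and a function $u$ belonging to $W(0,t)$ for all $t<T$, such that $u\in U_u$ and (3) hold almost everywhere. We call it *classical* if it is a continuous curve in $U\subseteq\mathbb R^n\times V$. Every classical solution extends to a *maximal* one, that is, one without a proper classical extension.

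## 4. Local stability and convergence to a local optimum

The following are Assumptions 5.1–5.6 of [1]. They are imposed for all $\theta\in U_\theta$ and $u,u_1,u_2\in U_u$, with constants $\gamma_c,\gamma_g>0$ and $L_S,L_g,K_g\ge0$.

**Assumption 4.1:** $g(0,u^*)=0$.

**Assumption 4.2:** $-C(\theta,\cdot)$ is monotone, hemicontinuous and coercive. (This serves only to provide $\varphi$.)

**Assumption 4.3:** $\langle C(\theta,u_1)-C(\theta,u_2),u_1-u_2\rangle\le-\gamma_c\|u_1-u_2\|_V^2$.

**Assumption 4.4:** $\|S(\theta,u_1)-S(\theta,u_2)\|\le L_S\|u_1-u_2\|_V$.

**Assumption 4.5:** $\big(g(\theta,\varphi(\theta))-g(0,u^*)\big)^{\mathrm T}\theta\le-\gamma_g|\theta|^2$.

**Assumption 4.6:** $|g(\theta,u_1)-g(\theta,u_2)|\le L_g\|u_1-u_2\|_V$ and $|g(\theta,u)|\le K_g$.

These assumptions alone do not guarantee that (3) has a solution (Remark 6.1). For the existence statement we therefore add one that is not listed in [1, Theorem 5.1]. It holds near the minimizer whenever $C$ is $C^1$ and $g$ is continuous.

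**Assumption 4.7:** On $U$, the maps $g$ and $S$ are continuous and $C$ has a bounded Gâteaux derivative.

### 4.1. Elliptic PDE constraints

For a weight $\beta>0$, we measure the error by

$$N_H=|\theta|+\beta\|w\|_H,\qquad N_V=|\theta|+\beta\|w\|_V .$$

**Theorem 4.1:** *Suppose that Assumptions 4.1–4.6 hold.*

*(a) Let $\lambda>\lambda^*:=L_SK_g/\gamma_c$. Put $\kappa=\lambda\gamma_c-L_SK_g$, choose $\beta>L_g/\kappa$, and put $a=\min\{\gamma_g,\kappa-L_g/\beta\}>0$. Then every weak solution in $U$ satisfies*

$$N_H(r)\le e^{-ar}N_H(0).$$

*(b) Suppose that Assumption 4.7 holds as well, and let $\lambda>0$ be arbitrary. Then there are $M,a>0$ and a neighbourhood of $(0,u^*)$ in $\mathbb R^n\times V$ with the following property. Every initial value in it admits a classical solution, and every maximal classical solution starting in it is defined for all $r\ge0$ and satisfies*

$$|\theta(r)|+\|u(r)-u^*\|_V\le Me^{-ar}\big(|\theta(0)|+\|u(0)-u^*\|_V\big).$$

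**Proof of (a):** Since $D(\theta,0)=0$, Assumption 4.3 gives $\langle D,w\rangle\le-\gamma_c\|w\|_V^2$. Assumptions 4.4 and 4.6 give $\|f\|_V\le L_SK_g\|w\|_V$. Hence

$$\tfrac12\tfrac{\mathrm d}{\mathrm dr}\|w\|_H^2=\langle\lambda D+f,w\rangle\le-\kappa\|w\|_V^2\le-\kappa\|w\|_V\|w\|_H .$$

By Assumptions 4.1, 4.5 and 4.6,

$$\tfrac12\tfrac{\mathrm d}{\mathrm dr}|\theta|^2=G(\theta,0)^{\mathrm T}\theta+\big(G(\theta,w)-G(\theta,0)\big)^{\mathrm T}\theta\le\big(-\gamma_g|\theta|+L_g\|w\|_V\big)|\theta| .$$

Dividing by $\|w\|_H$ and $|\theta|$, we obtain, almost everywhere,

$$\tfrac{\mathrm d}{\mathrm dr}\|w\|_H\le-\kappa\|w\|_V,\qquad \tfrac{\mathrm d}{\mathrm dr}|\theta|\le-\gamma_g|\theta|+L_g\|w\|_V. \tag{5}$$

Zeros cause no difficulty. Both norms are absolutely continuous: for $\|w\|_H$, this is because it is continuous, non-increasing and locally absolutely continuous while positive. Each therefore has derivative $0$ almost everywhere on its zero set, where the corresponding right-hand side is non-negative.

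Adding $\beta$ times the first inequality to the second gives

$$N_H'\le-aN_V\le-aN_H, \tag{6}$$

so $e^{ar}N_H(r)$ is non-increasing. ∎

Part (b) follows from (6) and a statement about short times, which is proved in Section 5.

**Lemma 4.2:** *Suppose that Assumptions 4.1–4.7 hold, and let $\lambda,\beta>0$. There are $\rho,\tau,M_0>0$ such that every initial value with $N_V(0)<\rho$ admits a classical solution. Every maximal classical solution with such an initial value is defined at least on $[0,\tau)$ and satisfies $N_V(r)\le M_0N_V(0)$ there.*

**Proof of (b):** As $g$ is continuous and vanishes at the minimizer, we can shrink $U$ until $L_SK_g<\lambda\gamma_c$. This loses no solutions, since we show that none starting near the minimizer leaves the smaller set. Take $\beta$ and $a$ from (a).

Consider a maximal solution on $[0,T)$ with $N_V(0)<\rho\min\{1,a\tau/2\}$. The lemma gives $T\ge\tau$ and bounds $N_V$ on $[0,\tau/2]$. For $\tau/2\le t<T$, integration of (6) yields

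$$a\int_{t-\tau/2}^tN_V\,\mathrm dr\le N_H(t-\tau/2)\le e^{-a(t-\tau/2)}N_V(0).$$

Thus some $s\in[t-\tau/2,t]$ satisfies

$$N_V(s)\le\frac{2}{a\tau}\,e^{-a(t-\tau/2)}N_V(0)<\rho .$$

The lemma, applied at time $s$, gives $T\ge t+\tau/2$ and $N_V(t)\le M_0N_V(s)$. Hence $T=\infty$, and $N_V(t)$ is bounded by a constant times $e^{-at}N_V(0)$. Since $\varphi$ is locally Lipschitz, $N_V$ is comparable to $|\theta|+\|u-u^*\|_V$ near the minimizer. ∎

**Remark 4.1:** The Lyapunov function $\frac12|\theta|^2+\frac12\|w\|_H^2$ of [1] is comparable to $N_H^2$. Its exponential decay along trajectories in $U$ is obtained there for

$$\lambda>\frac{L_SK_g}{\gamma_c}+\frac{L_g^2}{4\gamma_g\gamma_c}.$$

Part (a) removes the second summand. It also gives the rate $a=\gamma_g$ as soon as $\kappa>\gamma_g$, by taking $\beta$ large. For $L_g>0$, the estimate in [1, Remark 5.1] reaches the corresponding rate only as $\lambda\to\infty$. The example $g=-\gamma_g\theta$ shows that this rate is optimal.

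### 4.2. Elliptic and parabolic PDE constraints

An additional parabolic constraint is handled in [1] by inserting its solution operator into the objective function. This replaces $g$ by another direction $\tilde g$ and leaves (3) otherwise unchanged. Our proof uses no formula for $g$, so Theorem 4.1 applies whenever $\tilde g$ satisfies its assumptions. This is the situation of [1, Theorem 5.2], again with Assumption 4.7 for existence.

## 5. Local existence

We use the following case of Lions' theorem on monotone evolution equations [6, Theorem 30.A]. Let $V$ be a separable Hilbert space. Let $B:[0,t]\times V\to V^*$ be continuous, uniformly Lipschitz in its second argument, and *uniformly decreasing*, meaning that for some $m>0$

$$\langle B(r,v_1)-B(r,v_2),v_1-v_2\rangle\le-m\|v_1-v_2\|_V^2 .$$

Then $v'=B(r,v)$ has exactly one solution $v\in W(0,t)$ for each initial value in $H$.

If $y\in W(0,t)$ has the same initial value, then $\int_0^t\langle y'-v',y-v\rangle\,\mathrm dr\ge0$, and therefore

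$$m\|y-v\|_{L^2(0,t;V)}\le\|y'-B(\cdot,y)\|_{L^2(0,t;V^*)}. \tag{7}$$

**Proof of Lemma 4.2:** We modify (4) outside a small ball, solve the modified system, and show that its solutions stay in the ball.

*Step 1: Modification.* Let $A$ be the symmetric part of $-\partial_uC(0,u^*)$. It is bounded and coercive, so $\langle Av,v\rangle^{1/2}$ is an equivalent Hilbert norm on $V$. We use this norm throughout the proof, which only changes the constants.

Let $|\theta|,\|w\|_V\le R$ with $R$ small. The map $C$ is Lipschitz, with constant $L$ say, and Gâteaux differentiable, so the chain rule applies. By (2),

$$\partial_\theta D=\partial_uC\,\big[S(\theta,\varphi(\theta))-S(\theta,\varphi(\theta)+w)\big],$$

which has norm at most $LL_S\|w\|_V$. Moreover, $f(\theta,\cdot)$ has Lipschitz constant at most $L_S(\sup|G|+L_gR)$, which tends to $0$ with $R$.

Let $P$ be the projection of $V$ onto the closed ball of radius $R$. For $|\theta|\le R$ and all $w\in V$, replace $G$, $f$ and $D$ by

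$$G(\theta,Pw),\qquad f(\theta,Pw),\qquad D(\theta,Pw)-\Lambda A(w-Pw),$$

keeping their names, where $\Lambda=\gamma_c/2+L^2/(2\gamma_c)$. For $p=Pw_1-Pw_2$ and $q=w_1-w_2-p$, the projection property gives $\langle Aq,p\rangle\ge0$. Consequently,

$$\langle D(\theta,w_1)-D(\theta,w_2),p+q\rangle\le-\gamma_c\|p\|_V^2+L\|p\|_V\|q\|_V-\Lambda\|q\|_V^2\le-\tfrac{\gamma_c}4\|p+q\|_V^2 .$$

Fix $R$ so small that $F=\lambda D+f$ is uniformly decreasing as well. Below, $c$ denotes constants that depend only on the modified system. We have

$$\|f(\theta,w)\|_V\le c\|Pw\|_V,\qquad\|D(\theta_1,w)-D(\theta_2,w)\|_{V^*}\le c\|Pw\|_V|\theta_1-\theta_2|. \tag{8}$$

*Step 2: Existence.* Let $|\theta_0|+K_g\tau\le R$ and $w_0\in H$. The $K_g$-Lipschitz paths $\vartheta$ starting at $\theta_0$ form a compact convex subset of $C([0,\tau];\mathbb R^n)$. For each of them, Lions' theorem gives a solution $w_\vartheta$ of $w'=F(\vartheta,w)$, $w(0)=w_0$. If $\vartheta_k\to\vartheta$, then by (7) and dominated convergence

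$$m\|w_{\vartheta_k}-w_\vartheta\|_{L^2(V)}\le\|F(\vartheta,w_\vartheta)-F(\vartheta_k,w_\vartheta)\|_{L^2(V^*)}\to0 .$$

Hence $\vartheta\mapsto\theta_0+\int_0^{\,\cdot}G(\vartheta,w_\vartheta)\,\mathrm dr$ maps this set continuously into itself. Schauder's theorem provides a fixed point, which solves the modified system.

*Step 3: A bound in $V$.* Let $(\theta,w)$ be any solution of the modified system on $[0,t]$, $t\le\tau$, with $w\in W(0,t)$ and $w_0\in V$. Let $\sigma$ bound $\|Pw(r)\|_V$ for $r=0$ and almost all $r\le t$; for instance, $\sigma=R$ will do. For $h\in V$, put

$$b(r)=\int_0^r\big(f(\theta,w)+h\big)\,\mathrm ds,\qquad v=w-b,\qquad B(r,y)=\lambda D(\theta(r),y+b(r))-h,$$

$$\eta=\|\lambda D(\theta_0,w_0)-h\|_{V^*}+t\,(\sigma+\|h\|_V).$$

Then $v'=B(r,v)$. We compare $v$ with its dilations $v_\mu(r)=v(\mu r)$, $0\le\mu<1$, a device known from Angenent's parameter trick [7]. Their defect is

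$$v_\mu'-B(r,v_\mu)=(\mu-1)B(\mu r,v_\mu)+\big[B(\mu r,v_\mu)-B(r,v_\mu)\big].$$

The bracket equals

$$\lambda D\big(\theta(\mu r),w(\mu r)\big)-\lambda D\big(\theta(r),w(\mu r)+b(r)-b(\mu r)\big).$$

By (8) and the Lipschitz continuity of $D(\theta,\cdot)$, its $V^*$-norm is at most $c(1-\mu)\eta$. Thus (7) gives

$$m\,\Big\|\frac{v-v_\mu}{1-\mu}\Big\|_{L^2(V)}\le\|B(\mu\,\cdot,v_\mu)\|_{L^2(V^*)}+c\eta\sqrt t. \tag{9}$$

For $\mu=0$, this yields $\|v-w_0\|_{L^2(V)}\le c\eta\sqrt t$. Since $\|B(r,w_0)\|_{V^*}\le c\eta$ and $B(r,\cdot)$ is Lipschitz, also $\|v'\|_{L^2(V^*)}\le c\eta\sqrt t$.

For $\mu\ge\frac12$, we have $B(\mu r,v_\mu(r))=v'(\mu r)$, so the right-hand side of (9) is at most $c\eta\sqrt t$. As $\mu\to1$, the quotient on the left tends to $rv'(r)$ in $V^*$ for almost every $r$. By weak compactness, $\|rv'\|_{L^2(V)}\le c\eta\sqrt t$.

The identity

$$s\,(v(s)-w_0)=\int_0^s(v-w_0+rv')\,\mathrm dr$$

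now shows that $v$, and hence $w$, is continuous in $V$ on $(0,t]$. Taking $s=t$, and using the Cauchy–Schwarz inequality and $\|b(t)\|_V\le c\eta$, we get

$$\|w(t)-w_0\|_V\le c\eta. \tag{10}$$

We apply (10) twice. First take $\sigma=R$ and let $t\to0$. Since $h$ is arbitrary and $V$ is dense in $V^*$, $w$ is continuous in $V$ at $0$ too. Next take $h=0$ and $\sigma=\max_{[0,t]}\|w\|_V$, and use (10) on all intervals $[0,t']\subseteq[0,t]$. This gives $\sigma\le c_1\|w_0\|_V+c_1\tau\sigma$, with $c_1\ge1$ independent of $\tau$. Fixing $\tau$ with $c_1\tau\le\frac12$ and $K_g\tau\le R/2$, we arrive at

$$\max_{[0,t]}\|w\|_V\le2c_1\|w_0\|_V. \tag{11}$$

*Step 4: The original system.* Choose $\rho$ so that $N_V(0)<\rho$ implies $|\theta_0|\le R/2$ and $2c_1\|w_0\|_V<R$. By Step 3, the solution from Step 2 is then a classical solution of (4).

Conversely, a maximal classical solution on $[0,T)$ solves the modified system as long as $r\le\tau$ and $\|w\|_V\le R$. By (11) and continuity, $\|w\|_V$ cannot reach $R$ before $\min\{T,\tau\}$. If $T<\tau$, then $w\in W(0,T)$, and Step 2, started from $(\theta(T),w(T))\in\mathbb R^n\times H$, continues it to $[0,\tau]$. The continuation is classical by Step 3, contradicting maximality. So $T\ge\tau$.

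Finally, the second inequality in (5) holds for every $\lambda$. With (11), it gives $|\theta(r)|\le|\theta_0|+2c_1L_g\tau\|w_0\|_V$ on $[0,\tau)$, which completes the bound on $N_V$. ∎

## 6. Discussion of the assumptions

**Remark 6.1 (Some regularity is necessary):** Let $n=2$, $V=H=\mathbb R$, $C(\theta,u)=-u$, $J=\frac12|\theta|^2$ and

$$g(\theta,u)=-\big(\theta_1,\ \theta_2+|\theta_1|\operatorname{sgn}\theta_2\big),\qquad\operatorname{sgn}0:=1 .$$

Then $\varphi=0$, $S=0$ and $g^{\mathrm T}\theta\le-|\theta|^2$, so Assumptions 4.1–4.6 hold. A solution with $\theta(0)=(\varepsilon,0)$, $\varepsilon>0$, would satisfy $(\theta_2^2)'\le0$ and hence $\theta_2\equiv0$. But then the equation demands $\theta_2'=-\varepsilon e^{-r}$. There is thus no solution, for any $\lambda$. The existence claim of [1, Theorem 5.1] must therefore be read with some regularity hypothesis.

**Remark 6.2 (Assumption 4.7):** If $C$ is $C^1$, its derivative is locally bounded, and $\partial_uC$ is invertible by the Lax–Milgram lemma. Then $S=-(\partial_uC)^{-1}\partial_\theta C$ is continuous. If $J$ is $C^1$ as well, the gradient direction $g=-\partial_\theta J-\partial_uJ\,S$ is continuous. Assumption 4.7 therefore follows, on a sufficiently small $U$, from the conditions that [1, Assumption 6.1] proposes for applications.

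**Remark 6.3 (Initial values):** Closeness in $V$ cannot be replaced by closeness in $H$ in part (b). Let $V=H_0^1(0,\pi)$ with norm $\|u_x\|_{L^2}$, $H=L^2(0,\pi)$, $C=u_{xx}$ and

$$g=-\theta+\max\{\|u\|_V-1,0\}^3 .$$

All assumptions hold with $U_u$ the unit ball. Start (3) from $\theta(0)=0$ and $u(0)=\varepsilon\sqrt{2/\pi}\,\sin kx$, which has $H$-norm $\varepsilon$. Then $\|u(r)\|_V=\varepsilon ke^{-\lambda k^2r}$, and for large $k$

$$\theta(k^{-2})\ge e^{-1}k^{-2}(\varepsilon ke^{-\lambda}-1)^3,$$

which is unbounded as $k\to\infty$.

## 7. Conclusion and outlook

The stability of the continuous analogue rests on the two linear inequalities (5). The constraint error decays on its own, and its dissipation compensates for its effect on the parameters. Under Assumptions 4.1–4.7, every positive retraction factor yields local exponential stability, with a neighbourhood and a rate that may depend on $\lambda$. Quantifying the dependence of this neighbourhood on $\lambda$ would help in choosing the retraction factor in practice.

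## References

[1] Boiger R, Fiedler A, Hasenauer J, Kaltenbacher B. Continuous analogue to iterative optimization for PDE-constrained inverse problems. Inverse Probl Sci Eng. 2018. doi:10.1080/17415977.2018.1494167.

[2] Fiedler A, Theis FJ, Hasenauer J. A simulation-based approach for solving optimisation problems with ODE-type steady state constraints. 2015; arXiv:1511.01658.

[3] Picallo M, Bolognani S, Dörfler F. Sensitivity-conditioning: beyond singular perturbation for control design on multiple time scales. 2021; arXiv:2101.04367.

[4] Šiljak DD. Large-scale dynamic systems: stability and structure. New York: North-Holland; 1978.

[5] Cothren L, Bullo F, Dall'Anese E. Online feedback optimization and singular perturbation via contraction theory. 2023; arXiv:2310.07966.

[6] Zeidler E. Nonlinear functional analysis and its applications, II/A and II/B. New York: Springer; 1990.

[7] Angenent SB. Nonlinear analytic semiflows. Proc Roy Soc Edinburgh Sect A. 1990;115:91–107.
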